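# A short proof of almost sure finite convergence of the SDDP method for multistage linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Stochastic Dual Dynamic Programming (SDDP) method for a multistage linear program with stagewise independent data and finitely many scenarios. Suppose that the method starts from lower approximations, keeps its cuts and samples its forward scenarios independently, and that its subproblems have finite optimal values. We give a short proof that, with probability one, its policies are optimal from some iteration on. Earlier proofs show by induction that only finitely many cuts can be generated. We count instead the patterns of zero coordinates of a policy. The argument uses neither the dynamic programming equations nor stabilization of the approximations, and it makes the usual assumption of basic dual solutions unnecessary.

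*Keywords:* Stochastic programming; SDDP algorithm; Sample Average Approximation; Cutting planes; Finite convergence

## 1. Introduction

The purpose of this paper is to simplify the convergence proof of the SDDP method of Pereira and Pinto [9] for the problem

$$
\min_{\substack{A_1x_1=b_1\\ x_1\ge 0}} c_1^{\mathsf T}x_1+\mathbb E\Bigg[\min_{\substack{B_2x_1+A_2x_2=b_2\\ x_2\ge 0}} c_2^{\mathsf T}x_2+\cdots+\mathbb E\Bigg[\min_{\substack{B_Tx_{T-1}+A_Tx_T=b_T\\ x_T\ge 0}} c_T^{\mathsf T}x_T\Bigg]\Bigg]. \tag{1.1}
$$

The first stage data are deterministic, and the vectors $\xi_t=(c_t,A_t,B_t,b_t)$, $t=2,\dots,T$, are independent. Following Shapiro [12], we work with a Sample Average Approximation (SAA) problem, in which $\xi_t$ is uniformly distributed over a fixed sample of $N_t$ points. This problem has $N=N_2\cdots N_T$ scenarios.

The result in question is [12, Proposition 3.1]. It assumes that the forward scenarios are drawn independently from the SAA problem, that the subproblems have finite optimal values, and that cuts are computed from basic dual solutions. It concludes that, with probability one (w.p.1), the forward step eventually defines an optimal policy for the SAA problem.

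Convergence of methods of this type was studied in [1,8] and is surveyed in [2]. The closest work to ours is the elementary proof of Philpott and Guan [10], whose approach is followed in [12] and, for multicut variants with cut selection, in [4]. That approach has three steps:

1. An induction over the stages, counting vertices of dual polyhedra, shows that only finitely many cuts can occur. Hence the approximations eventually stop changing.
2. W.p.1 every scenario is sampled again after that moment.
3. A second backward argument shows that the limiting policy satisfies the dynamic programming optimality conditions.

Analyses based on compactness or Lipschitz continuity [3,6,7] avoid the first step, but give asymptotic convergence or approximate optimality.

We view a policy as a point of one fixed polyhedron and a cut as a valid inequality for that polyhedron. If such an inequality is tight at a point, then it is tight at all feasible points with the same zero coordinates. This standard fact, whose proof takes two lines, replaces the counting of cuts. What remains is to select one node of the scenario tree and take an expectation.

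The rest of the argument has precedents. Selecting a latest node at which something fails adapts the backward arguments of [10,12]. Counting the places where an approximation has become exact, or nearly so, is the method of Zou, Ahmed and Sun [13] for binary states and of Lan [6] for compact state sets. Leclère [7] bounds the expected number of bad iterations, as we do, but for a positive tolerance. Our contribution is to use zero patterns of policies as the finite set being counted.

Section 2 gives the polyhedral fact and illustrates it for two stages. Section 3 describes the algorithm and proves the result. Section 4 discusses its scope.

We write $\operatorname{supp}x:=\{i:x_i\neq0\}$ for the *support* of a vector $x$. The value of an infeasible minimization problem is $+\infty$. The only outside result used in the proof is linear programming duality.

## 2. Two-stage programs

The following is a special case of a classical property of convex sets (cf. [11, Theorem 32.1]).

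**Lemma 2.1.** *Let $h$ be an affine function that is nonnegative on $\mathcal P=\{x\in\mathbb R^d:Ax=b,\ x\ge0\}$. If $x,y\in\mathcal P$ have the same support and $h(x)=0$, then $h(y)=0$.*

**Proof.** Since $y$ vanishes wherever $x$ does, $x+\varepsilon(x-y)\in\mathcal P$ for small $\varepsilon>0$. The value of $h$ at this point is $-\varepsilon h(y)$, so $h(y)\le0$. $\square$

To see how the lemma is used, let $T=2$, so that SDDP reduces to Kelley's method [5]. Write the SAA problem as one linear program in the decisions of both stages, with feasible set $\mathcal P\subset\mathbb R^d$. Each iteration produces a point of $\mathcal P$ and a cut. The cut lies below the expected second stage cost on $\mathcal P$ and equals it at that point. By the lemma, equality holds at all feasible points with the same support. So when a support occurs for the second time, the iterate minimizes a lower approximation that is exact there, and it is optimal. There are at most $2^d$ supports.

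With more stages, cuts are computed from approximations and need not be tight. We only have to find a node at which they are.

## 3. Multistage programs

Consider the scenario tree of the SAA problem. Its root $r$ carries the first stage data. A node $\nu$ of stage $t<T$ has one child $\mu$ for each sample point of stage $t+1$, and we denote that point by $(c_\mu,A_\mu,B_\mu,b_\mu)$. By $\mathbb E_\nu$ we denote the average over the children $\mu$ of $\nu$. Let $m$ be the number of nodes.

A policy is a vector $x=(x_\nu)\in\mathbb R^d$ listing one decision for each node. The feasible policies form the polyhedron

$$
\mathcal P:=\big\{x\ge0:\ A_rx_r=b_r,\ \ B_\mu x_\nu+A_\mu x_\mu=b_\mu\ \text{ whenever $\mu$ is a child of $\nu$}\big\}.
$$

The expected cost of $x$ after node $\nu$ is the *linear* function given by $V_\nu\equiv0$ at the leaves and

$$
V_\nu(x):=\mathbb E_\nu\big[c_\mu^{\mathsf T}x_\mu+V_\mu(x)\big] \tag{3.1}
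$$

at the other nodes. The SAA problem is to minimize $c_r^{\mathsf T}x_r+V_r(x)$ over $x\in\mathcal P$.

For each stage $t<T$ the algorithm keeps a growing finite collection of affine functions, called cuts. For a node $\nu$ of that stage, $\mathfrak Q_\nu$ denotes their maximum (the function $\mathfrak Q_{t+1}$ of [12]). At the leaves $\mathfrak Q_\nu\equiv0$. The subproblem at node $\mu$, given the preceding decision $u$, is the linear program

$$
\underline Q_\mu(u):=\min_z\big\{c_\mu^{\mathsf T}z+\mathfrak Q_\mu(z):\ B_\mu u+A_\mu z=b_\mu,\ z\ge0\big\}, \tag{3.2}
$$

where the term $B_\mu u$ is absent at the root. Iteration $k$ starts with approximations $\mathfrak Q^k_\nu$ and has two steps.

*Forward step.* Solving (3.2) from the root onwards, with $u$ equal to the decision at the parent, defines a policy $x^k\in\mathcal P$. One or more of the $N$ scenarios are then drawn, each uniformly, and independently of $x^k$ and of the past. This is the *subsampling* procedure. Only the decisions along the drawn scenarios need to be computed. Ties in (3.2) may be resolved in any measurable way that does not look at the current draw.

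*Backward step.* The non-leaf nodes $\nu$ of the drawn scenarios are processed, later stages first. For every child $\mu$ of $\nu$, problem (3.2) is solved at $u=x^k_\nu$ with the approximations as updated so far. Let $\pi_\mu$ be the multiplier of the equality constraints in an optimal dual solution. The cut

$$
\ell(u):=\mathbb E_\nu\big[\underline Q_\mu(x_\nu^k)-\pi_\mu^{\mathsf T}B_\mu(u-x_\nu^k)\big]
$$

is added to the collection for the stage of $\nu$. By linear programming duality,

$$
\ell(u)\le\mathbb E_\nu\big[\underline Q_\mu(u)\big]\ \text{ for all }u,\quad\text{with equality at }u=x^k_\nu. \tag{3.3}
$$

As usual, the algorithm starts from lower approximations of the cost-to-go functions. No feasible policy has a future cost below the cost-to-go, so initially

$$
\mathfrak Q_\nu(y_\nu)\le V_\nu(y)\quad\text{for all nodes }\nu\text{ and all }y\in\mathcal P. \tag{3.4}
$$

Adding a cut preserves (3.4). Indeed, the children of all nodes of a stage have the same subproblems, so the inequality in (3.3) holds at every node $\nu$ of the stage receiving the cut. Since $y_\mu$ is feasible in (3.2) for $u=y_\nu$, it gives

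$$
\ell(y_\nu)\le\mathbb E_\nu\big[c_\mu^{\mathsf T}y_\mu+\mathfrak Q_\mu(y_\mu)\big]\le V_\nu(y).
$$

### 3.1. Convergence of the SDDP method

We keep the assumption of [12] that makes the algorithm well defined.

**(A1)** At every iteration and every node, the subproblem of the forward step has a finite optimal value.

A backward subproblem has the same feasible set as the corresponding forward one, and its objective is no smaller. Hence under (A1) all the required primal and dual solutions exist.

**Proposition 3.1.** *Suppose that the initial approximations satisfy (3.4), the forward steps use subsampling, and (A1) holds. Then, whichever optimal dual solutions are used, the expected number of iterations $k$ at which $x^k$ is not optimal for the SAA problem is at most $Nm2^d$. In particular, w.p.1 the policy $x^k$ is optimal for all sufficiently large $k$.*

**Proof.** Call a node $\nu$ *exact* at iteration $k$ if $\mathfrak Q^k_\nu(x^k_\nu)=V_\nu(x^k)$. If the root is exact, then $x^k$ is optimal, because for every $y\in\mathcal P$

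$$
c_r^{\mathsf T}x^k_r+V_r(x^k)=c_r^{\mathsf T}x^k_r+\mathfrak Q^k_r(x^k_r)\le c_r^{\mathsf T}y_r+\mathfrak Q^k_r(y_r)\le c_r^{\mathsf T}y_r+V_r(y).
$$

Suppose that $x^k$ is not optimal. The root is inexact and the leaves are exact, so some inexact node has only exact children. Let $\nu_k$ be the first such node in a fixed ordering, and call iteration $k$ a *hit* if a drawn scenario passes through $\nu_k$.

At a hit, the backward step builds a cut $\ell$ at $\nu=\nu_k$. Use (3.3), then the fact that approximations only increase, then exactness of the children:

$$
\ell(x^k_\nu)=\mathbb E_\nu\big[\underline Q_\mu(x^k_\nu)\big]\ \ge\ \mathbb E_\nu\big[c_\mu^{\mathsf T}x^k_\mu+\mathfrak Q^k_\mu(x^k_\mu)\big]=V_\nu(x^k).
$$

So the affine function $y\mapsto V_\nu(y)-\ell(y_\nu)$, which is nonnegative on $\mathcal P$ by (3.4), vanishes at $x^k$. By Lemma 2.1 it vanishes at every later policy $x^j$ with the same support. Since $\ell$ is kept, $\nu$ is exact at every such iteration $j$, and so $\nu_j\ne\nu$ whenever $\nu_j$ is defined. Therefore distinct hits have distinct pairs $(\nu_k,\operatorname{supp}x^k)$, and there are at most $m2^d$ hits.

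Finally, $x^k$ and $\nu_k$ are determined before the draw, which passes through any given node with probability at least $1/N$. Hence

$$
\sum_k\Pr(x^k\text{ is not optimal})\le N\sum_k\Pr(k\text{ is a hit})\le Nm2^d .
$$

The left side is the expected number of nonoptimal iterations, so this number is finite w.p.1. $\square$

Restricting the backward steps to basic dual solutions gives [12, Proposition 3.1].

## 4. Discussion

The proof never shows that the approximations stop changing, and under the assumptions of Proposition 3.1 they need not. Take two stages and one scenario, a first stage decision $u\in[0,2]$ with zero cost, and the second stage cost

$$
\min\{z_1:\ u-z_1+z_2=1,\ z\ge0\}=\max\{0,u-1\}.
$$

Start from the zero approximation. At $u=1$ every $\pi\in[-1,0]$ is dual optimal. If iteration $k$ chooses $u=1$ and $\pi=-k/(k+1)$, the approximation becomes $\frac{k}{k+1}\max\{0,u-1\}$, and $u=1$ remains a minimizer. Thus the approximation changes at every iteration. The first step of the earlier proofs, which we have removed, is false without basic solutions.

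The same example shows why the conclusion, here as in [12], concerns the policies that the algorithm uses. If it always chooses $u=0$, then the dual solution $\pi=0$ is unique and basic, and the approximation stays zero. The nonoptimal decision $u=2$ also minimizes this approximation. So one cannot assert that *all* minimizers eventually become optimal.

The bound $Nm2^d$ is exponential in the size of the scenario tree and does not predict running times. For useful bounds at a positive tolerance see [6,7]. Our argument also relies on keeping the cuts and on solving the subproblems of all children in the backward step. It does not address cut selection [4] or the sampled backward steps allowed in [10].
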